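# Sharp Bounds for StepMerge: Controlling Trajectory Likelihood Error via an Entropy Submartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

StepMerge estimates the likelihood of a $T$-step masked diffusion trajectory of $L$ tokens from $N$ model passes. Wang et al. (2025) bound its error by $L\log(T/N+1)+L\epsilon_{\rm block}$, which is at least of order $L$ for every $N$. We prove a stronger bound for every network that unmasks $k=L/T$ uniformly chosen positions per step. For a consistent network, whose predictions are the conditionals of one distribution over a vocabulary of size $V$, it gives
$$O\Big(\frac LN\big[\log N+(\epsilon_{\rm block}+\log V)V^{k-1}\big]\Big).$$
Known $1/N$ bounds for parallel decoding apply to this error only when $k=1$, since they average over the data distribution and the StepMerge error averages over the sampler. We handle every $k$ by showing that an exponential of the mean predictive entropy is a submartingale under the sampler. The factor $V^{k-1}$ is necessary. When $\epsilon_{\rm block}$ is at least logarithmic in $LV^k$, a mixture of random codes matches our bound up to a factor $O(k^2)$.

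## 1 Introduction

Policy gradient methods for masked diffusion language models (DLMs) need the likelihood of each sampled trajectory, and evaluating it directly takes one model pass per step. The StepMerge estimator of the d2 framework (Wang et al., 2025) divides the $T$ steps into $N$ segments. It scores all tokens of a segment with the predictions made at the start of that segment. Theorem 4.1 of that paper bounds the resulting error by
$$D_N\le L\log(T/N+1)+L\epsilon_{\rm block},\tag{1}$$
where $\epsilon_{\rm block}$ is the largest increase of a predicted log-probability within a segment. The bound charges this increase in all $N$ segments. It also stays positive at $N=T$, where StepMerge is exact.

We ask how many segments can really incur such a charge. Suppose a consistent network reveals one token at a time. Then every change in its predictions uses up entropy on average, and the total change is bounded. With two or more tokens per step, the sampler can draw a combination that the network considers very unlikely. Its uncertainty can then return, and the entropy can be used up again. We show that, in the worst case, the number of segments charged is about $\min\{N,V^{k-1}\}$.

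Our contributions are the following. **(1)** For every network under random-order unmasking, we prove a bound that improves both terms of (1). It decays as $(\log N)/N$ at fixed sensitivity, entropy and calibration drift (Theorem 4.1). **(2)** For consistent networks and $k\ge2$, we determine the worst-case error up to a factor $O(k^2)$ once the allowed sensitivity is logarithmically large (Theorem 4.3). **(3)** We find the exact worst case for unrestricted networks and for unrestricted unmasking rules (Proposition 4.4).

## 2 Background

### 2.1 Masked Diffusion Sampling

A *state* is a length-$L$ sequence of masks and tokens from a vocabulary of size $V\ge2$. A network $\pi$ assigns a distribution $\pi_l(\cdot\mid y)$ to every masked position $l$ of every state $y$. We omit the prompt and use natural logarithms. We call $\pi$ *consistent* if these distributions are the conditionals of one full-support distribution on token sequences.

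Let $L=kT$. We index states in the order of generation, so $y_0$ is fully masked and $y_T$ is complete. At step $s$ the sampler chooses a set $S_s$ of $k$ masked positions. It fills them independently from $\pi_l(\cdot\mid y_s)$ to obtain $y_{s+1}$.

The formal model of Wang et al. (2025, Appendix A.2) gives all masked positions the same unmasking probability and reveals $k$ of them per step. Accordingly, **$S_s$ is a uniformly random $k$-subset of the masked positions**, unless we say otherwise. Proposition 4.4 treats other rules.

### 2.2 The StepMerge Error

Let $T=NB$, and put
$$M=kB=L/N,\qquad w=k(B-1)=L/N-k.$$
A segment reveals $M$ tokens, and $w$ of them are scored with outdated predictions. As in the proof of (1), the error is $D_N=D_{\rm timing}+D_{\rm value}$, where
$$D_{\rm timing}=\sum_{n=0}^{N-1}\sum_{s=nB}^{nB+B-1}I(S_s;y_s\mid y_{nB}),$$
$$D_{\rm value}=\sum_{n=0}^{N-1}\sum_{s=nB}^{nB+B-1}\mathbb E\sum_{l\in S_s}\log\frac{\pi_l(y_{s+1}^l\mid y_s)}{\pi_l(y_{s+1}^l\mid y_{nB})}.$$
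Both are computed under the sampler's own law. If likelihoods contain only token probabilities, as in the d2 training loss, the error is $D_{\rm value}$ alone. We therefore bound the two terms separately.

The sensitivity $\epsilon_{\rm block}$ is the maximum of $\log[\pi_l(v\mid y_s)/\pi_l(v\mid y_{nB})]$. The maximum ranges over trajectories of positive probability, indices $nB\le s<(n+1)B$, positions $l$ masked in $y_s$, and tokens $v$ with $\pi_l(v\mid y_s)>0$. Throughout, $\epsilon$ is a finite upper bound on $\epsilon_{\rm block}$.

## 3 Method

### 3.1 Entropy and Calibration Drift

Let $\bar H(y)$ be the entropy of $\pi_l(\cdot\mid y)$ averaged over the masked positions of $y$. Set $\bar H(y)=0$ if there are none. Let $h>0$ be an upper bound on $\bar H$ at all reachable segment starts. One can always take $h=\log V$.

The *sequential sampler* starts from a state $u_0$ and reveals one token at a time. It forms $u_{j+1}$ by choosing a uniform masked position $l_{j+1}$ of $u_j$ and drawing $v_{j+1}\sim\pi_{l_{j+1}}(\cdot\mid u_j)$.

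**Definition 3.1 (Calibration Drift).** The drift of $\pi$ is the least $\gamma\in[0,\infty]$ such that the sequential sampler satisfies
$$\mathbb E\big[-\log\pi_{l_{j+1}}(v_{j+1}\mid u_0)\big]\le\bar H(u_0)+\gamma j/L\tag{2}$$
for every state $u_0$ and every $j\ge0$ smaller than its number of masks.

The drift measures how fast the log-loss of an old prediction rises above the entropy of that prediction. A consistent network has $\gamma=0$, however much its predictions move. Indeed, $l_{j+1}$ is uniform among the masks of $u_0$, and given $l_{j+1}$ the token $v_{j+1}$ has law $\pi_{l_{j+1}}(\cdot\mid u_0)$.

### 3.2 An Entropy Submartingale

Suppose $\gamma=0$. Under the sequential sampler, $\bar H$ decreases on average. Under the $k$-token sampler it can increase. However, the KL divergence from the sequential sampler to the $k$-token sampler is at most $k-1$ times the expected sequential decrease. A change of measure then shows that
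$$\exp\big(-(k-1)\bar H(y_{nB})\big),\qquad n=0,\dots,N,$$
is a submartingale under the $k$-token sampler. With a slightly larger exponent, its increments also control the StepMerge error of each segment. The process is bounded, so the sum of these errors is bounded independently of the number of segments.

## 4 Theoretical Analysis

Our main result applies to every network. All proofs are in Appendix A.

**Theorem 4.1 (Improved Approximation Error Bound).** *For all $k,B,N\ge1$,*
$$\frac w2\log N\le D_{\rm timing}\le\min\Big\{L,\ \frac w2(\log N+5)\Big\},\qquad D_{\rm value}\le w\min\{N\epsilon,\ C_*\},$$
*where*
$$C_*=\inf_{\lambda>0}\Big(\epsilon+\frac1\lambda\Big)\Big[\big(1+(k-1+\lambda)\gamma\big)e^{(k-1+\lambda)h}-1\Big].$$

For $B=1$ the bound is zero. For $B\ge2$ it is at most $L+(L-Nk)\epsilon$, so with $\epsilon=\epsilon_{\rm block}$ it is always strictly below (1). The main gain is that $C_*$ depends only on $k,h,\gamma$ and $\epsilon$. Taking $\lambda=1/h$, or letting $\lambda\to0$ when $k=1$, gives explicit rates.

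**Corollary 4.2.** *If $\gamma=0$, and in particular if $\pi$ is consistent, then*
$$D_N\le\Big(\frac LN-k\Big)\Big[\frac{\log N+5}{2}+(\epsilon+h)\,e^{1+(k-1)h}\Big].$$
*If $k=1$, then every network satisfies $D_{\rm value}\le(L/N-1)(h+\gamma)$.*

For example, fix $k,B,V,\epsilon$ and let $L$ grow. The right side of (1) is linear in $L$. For a consistent network, Theorem 4.1 gives $D_{\rm value}=O(1)$ and $D_N=O(\log L)$.

With $h=\log V$, the factor $e^{(k-1)h}$ equals $V^{k-1}$. The next theorem shows that this factor cannot be avoided.

**Theorem 4.3 (Worst Case for Consistent Networks).** *Let $k,B\ge2$ and $N\ge1$. Let $V$ be a power of two with $V^{k-1}\ge500k$, and let $\epsilon\ge40\log(LV^k)$. Over consistent networks with $\epsilon_{\rm block}\le\epsilon$,*
$$\frac{w\epsilon}{1280k}\min\Big\{N,\frac{V^{k-1}}{1000k}\Big\}\ \le\ \sup D_{\rm value}\ \le\ \sup D_N\ \le\ 7w\epsilon\min\{N,V^{k-1}\}.$$

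At two tokens per step, the worst-case error in this range is therefore $\Theta(L\epsilon\min\{1,V/N\})$. At one token per step, the value error is at most $(L/N)\log V$.

The last result shows that decay in $N$ requires conditions on both the network and the unmasking rule.

**Proposition 4.4 (Unrestricted Networks and Rules).** *Let $B\ge2$.*

1. *For every $V\ge2$, the maximum of $D_{\rm value}$ over networks with $\epsilon_{\rm block}\le\epsilon$ is $(L-Nk)\epsilon$.*
2. *Allow the law of the $k$-set $S_s$ to depend arbitrarily on $y_s$. The maximum of $D_N$ over such rules, all vocabularies, and all networks with $\epsilon_{\rm block}\le\epsilon$ is*
$$(B-1)\sum_{r=1}^N\log\binom{rM}{k}+(L-Nk)\epsilon.$$
3. *For left-to-right unmasking with $k=1$, there is a consistent binary network with $\epsilon_{\rm block}\le\log 4$ and $D_{\rm value}\ge(L-N)/20$.*

**Remark 4.5.** Wang et al. also mention state-dependent schedules when describing their timing model. Part 2 shows that (1) cannot hold for all such schedules. With $k=1$, $B=2$ and $\epsilon=0$, the maximum is $\log(2^NN!)$, which exceeds $L\log3$ for $N\ge10$.

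## 5 Related Work, Discussion, and Conclusion

**Analyses of StepMerge.** The estimator, the timing–value decomposition and $\epsilon_{\rm block}$ are due to Wang et al. (2025). Raajesh et al. (2026, Appendix F.1) analyze a version that also scores the choice of positions, and separate timing, token and unmasking errors. *Flexible Reveal-Orders* (2026, Appendix B.7) uses a two-sided sensitivity to study orders sampled at the segment level. These analyses work from the change that can occur within a segment. Ours also limits how often that change can recur.

**Error bounds for parallel decoding.** Li and Cai (2025), Lavenant and Zanella (2025), and Chen, Cong and Li (2025) prove $1/N$ bounds on the factorization error of random-order decoding. In our notation, Lavenant and Zanella's bound gives $D_{\rm value}\le(L/N-1)\log V$ for consistent networks with $k=1$. That case of Corollary 4.2 is theirs. Lemma A.2 adapts the entropy telescoping in these works, which goes back to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). For $k\ge2$ the sampler no longer follows the data distribution, and Theorem 4.3 shows that a bound of this form fails. Zhang et al. (2026) study KL decompositions under the model's own rollouts. We know of no earlier length-independent bound on the accumulated prediction change under the $k$-token sampler.

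**Lower bounds from codes.** Linear codes and random codebooks appear in lower bounds for parallel sampling by Anari, Gao and Rubinstein (2024), Chen, Cong and Li (2025), and Chen and Wang (2026). Kou and Wang (2026) use a sequence of independent codebooks. We borrow these ingredients. In our construction, the sampler's own errors move the posterior from one code to the next.

**Limitations and Future Work.** The experiments of Wang et al. use confidence-based decoding, which our decay rate does not cover. For $k\ge2$ and large vocabularies, the rate is informative only when predictive entropy and drift are small. We have not measured either on trained models. The factor $k^2$ in Theorem 4.3 remains open, as does the worst case for consistent networks with small $\epsilon$.

**Conclusion.** For consistent networks under random-order unmasking, the StepMerge error per token decays as $(\log N)/N$ at any fixed level of parallelism and sensitivity. Drawing $k$ tokens at once costs a factor of about $V^{k-1}$ in the worst case, independently of the sequence length.

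## References

- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- *Flexible reveal-orders for reinforcement learning of masked diffusion language models.* arXiv:2612.35007, 2026.
- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
- G. Li, C. Cai. A convergence theory for diffusion language models: An information-theoretic perspective. arXiv:2505.21400, 2025.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
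- H. Raajesh, K. Shah, A. Klivans, P. Krähenbühl. Mask-aware policy gradients for diffusion language models. arXiv:2607.15200, 2026.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- G. Wang, G. Turok, Y. Schiff, M. Arriola, V. Kuleshov. d2: Improving reasoning in diffusion language models via trajectory likelihood estimation. arXiv:2509.21474, 2025.
- S. Zhang, L. Yu, R. Brekelmans, L. Tang, S. Asif, G. Ver Steeg. Generation order and parallel decoding in masked diffusion models: An information-theoretic perspective. arXiv:2602.00286, 2026.

## Appendix A: Theoretical Results

### A.1 Proof of Theorem 4.1

Both error terms vanish when $B=1$, so assume $B\ge2$. The argument has three parts.

1. **Evaluate the timing term** by counting subsets.
2. **Bound one segment** under the sequential sampler, and transfer the bound to the actual sampler.
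3. **Sum over segments** by telescoping an exponential of the entropy.

#### A.1.1 Timing Term

**Lemma A.1 (Timing Bound).** *The bounds on $D_{\rm timing}$ in Theorem 4.1 hold.*

*Proof.* Consider the segment that starts with $m=rM$ masks, where $1\le r\le N$, and its step $b\in\{0,\dots,B-1\}$. Given the segment start, the selected set is uniform over $\binom mk$ sets. Given also the current state, it is uniform over $\binom{m-kb}k$ sets. The segment therefore contributes
$$\theta_r=\sum_{b=0}^{B-1}\sum_{i=0}^{k-1}\log\frac{m-i}{m-kb-i}.$$
Each logarithm is at least $kb/m$. For $r\ge2$ it is at most $kb/(m-M)$. Since $\sum_bk^2b=Mw/2$, we get $\theta_r\ge w/(2r)$ for all $r$, and $\theta_r\le w/(2(r-1))$ for $r\ge2$. For every $r$ we also have
$$\theta_r\le\sum_{j=0}^{M-1}\log\frac m{m-j}\le\log\frac{M^M}{M!}\le M\le2w.$$
Summing over $r$ gives the lower bound and the upper bounds $NM=L$ and $2w+\frac w2(1+\log N)$. ∎

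#### A.1.2 Single Segment Bounds

For a state $y$ extending a state $x$, let $\bar K(y,x)$ be the average of $D_{\rm KL}(\pi_l(\cdot\mid y)\,\|\,\pi_l(\cdot\mid x))$ over the masked positions $l$ of $y$. Since positions are chosen uniformly,
$$D_{\rm value}=w\sum_{n=0}^{N-1}\mathbb E\Delta_n,\qquad \Delta_n=\frac1{B-1}\sum_{b=1}^{B-1}\bar K(y_{nB+b},y_{nB}).\tag{3}$$
Almost surely $0\le\Delta_n\le\epsilon$, so $D_{\rm value}\le wN\epsilon$. It remains to prove $D_{\rm value}\le wC_*$, for which we may assume $\gamma<\infty$.

Fix a reachable segment start $x$ with $m\ge M$ masks. We compare two laws on sequences $u_0=x,u_1,\dots,u_M$. Both reveal one uniformly chosen masked position at a time.

- Under $P$, the token added to $u_j$ is drawn from the prediction at $u_j$. This is the sequential sampler.
- Under $Q$, it is drawn from the prediction at $u_{k\lfloor j/k\rfloor}$. Then $u_0,u_k,\dots,u_M$ is a segment of the actual sampler.

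Write $\Delta=\frac1{B-1}\sum_{b=1}^{B-1}\bar K(u_{kb},x)$.

**Lemma A.2 (Entropy Budget).** *Let $E=\bar H(x)-\mathbb E_P\bar H(u_M)+\gamma/N$. Then*
$$\mathbb E_P\Delta\le E,\qquad D_{\rm KL}(P\|Q)\le(k-1)E.$$

*Proof.* Put $F_j=\mathbb E_P\bar H(u_j)-\gamma j/L$, so that $E=F_0-F_M$. Let $0\le i\le j\le M$ with $j<m$. If $j=M$, run the sequential sampler for one further step. Applying (2) from the state $u_i$ gives
$$0\le\mathbb E_P\bar K(u_j,u_i)=\mathbb E_P\big[-\log\pi_{l_{j+1}}(v_{j+1}\mid u_i)\big]-\mathbb E_P\bar H(u_j)\le F_i-F_j.\tag{4}$$
Hence $F_0\ge F_1\ge\dots\ge F_M$. When $m=M$, the last of these inequalities follows instead from $\bar H(u_M)=0$.

By (4), each summand of $\Delta$ has mean at most $F_0-F_{kb}\le E$. This proves the first claim. For the second, the chain rule and (4) give
$$D_{\rm KL}(P\|Q)=\sum_{b=0}^{B-1}\sum_{i=1}^{k-1}\mathbb E_P\bar K(u_{kb+i},u_{kb})\le(k-1)\sum_{b=0}^{B-1}(F_{kb}-F_{kb+k})=(k-1)E.\qquad∎$$

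**Lemma A.3 (Submartingale Inequality).** *Let $\lambda>0$, $c=k-1+\lambda$ and $g=e^{-c\bar H}$. Then*
$$\mathbb E_Q\big[e^{-\lambda\Delta}g(u_M)\big]\ge e^{-c\gamma/N}g(x).$$

*Proof.* Lemma A.2 implies $P\ll Q$. Jensen's inequality gives the Gibbs variational inequality $\log\mathbb E_Qe^f\ge\mathbb E_Pf-D_{\rm KL}(P\|Q)$. Take $f=-\lambda\Delta-c\bar H(u_M)$. By Lemma A.2,
$$\log\mathbb E_Qe^f\ge-\lambda E-c\,\mathbb E_P\bar H(u_M)-(k-1)E=-c\bar H(x)-c\gamma/N.\qquad∎$$

#### A.1.3 Summing over the Trajectory

Let $g_n=g(y_{nB})$, so that $e^{-ch}\le g_n\le1$ for $0\le n\le N$. Lemma A.3 holds at every reachable segment start. Averaging it under the actual sampler gives
$$\mathbb E\big[(1-e^{-\lambda\Delta_n})g_{n+1}\big]\le\mathbb Eg_{n+1}-e^{-c\gamma/N}\mathbb Eg_n\le\mathbb Eg_{n+1}-\mathbb Eg_n+\frac{c\gamma}N.$$
Summing over $n$, we obtain
$$\sum_{n=0}^{N-1}\mathbb E\big[(1-e^{-\lambda\Delta_n})g_{n+1}\big]\le1-g_0+c\gamma.\tag{5}$$
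Now use $g_n\ge e^{-ch}$ on both sides:
$$\sum_{n=0}^{N-1}\mathbb E\big[1-e^{-\lambda\Delta_n}\big]\le(1+c\gamma)e^{ch}-1.$$
For $t\ge0$ we have $t\le(1+t)(1-e^{-t})$, which is equivalent to $1+t\le e^t$. Taking $t=\lambda\Delta_n\le\lambda\epsilon$ yields
$$\Delta_n\le(\epsilon+1/\lambda)(1-e^{-\lambda\Delta_n}).$$
Substituting into (3) and taking the infimum over $\lambda$ proves Theorem 4.1. ∎

**Remark A.4 (Occasional High Entropy).** A uniform entropy bound is not essential. For any threshold $h>0$, apply (5) to the segments that end with $\bar H\le h$, and use $\Delta_n\le\epsilon$ for the others. This gives
$$D_{\rm value}\le w(\epsilon+1/\lambda)(1+c\gamma)e^{ch}+w\epsilon\sum_{n=1}^{N}\Pr[\bar H(y_{nB})>h].$$

### A.2 Proof of Theorem 4.3

For the upper bound, apply Theorem 4.1 with $\gamma=0$, $h=\log V\le\epsilon$ and $\lambda=1/h$. It gives $D_{\rm value}\le2e\,w\epsilon\min\{N,V^{k-1}\}$ and $D_{\rm timing}\le w\epsilon$. Since $2e+1<7$, the bound follows.

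The lower bound has three parts.

1. **Build a mixture of codes** in which code $n$ has few codewords left when segment $n$ begins.
2. **Track the posterior**, showing that the first step of segment $n$ contradicts code $n$ and makes code $n+1$ dominant.
3. **Count the error** from tokens that the outdated predictions had nearly excluded.

We use one elementary fact. A uniformly random binary $p\times d$ matrix with $1\le p\le d$ satisfies
$$2^{p-d-1}\le\Pr[\text{rank}<p]\le2^{p-d}.\tag{6}$$
The upper bound is a union bound over nonzero combinations of rows. For the lower bound, either the first $p-1$ rows are dependent, or the last row lies in their span with probability $2^{p-1-d}$.

#### A.2.1 Construction

Identify the vocabulary with $\mathbb F_2^{\log_2V}$. Let $a$ be the power of two in $[2k,4k)$, and set
$$R=aV,\qquad J=\min\Big\{N,\Big\lfloor\frac{V^{k-1}}{500k}\Big\rfloor\Big\},\qquad\Lambda=60(J+1),$$
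$$\eta=\frac1{VMJ},\qquad\delta=(Ve^{-\epsilon})^{1/3},\qquad\xi=(J+1)\Lambda\frac\delta\eta+V\delta^3.$$
These parameters satisfy
$$\Lambda R<V^k,\qquad\eta\ge V^{-M},\qquad\xi\le e^{-\epsilon/4},\qquad\delta\le\eta,\qquad L\xi\le\frac1{16a}.\tag{7}$$
The first inequality follows from $\Lambda\le120J$ and $a<4k$. The second follows from $VJ\le V^k$ and $M\le2w\le V^w$. For the others, put $X=LV^k$, so that $\log X\le\epsilon/40$. Then $\xi\le2LV^{2k+1}\delta\le X^3\delta$ and $\log(1/\delta)\ge13\epsilon/40$. Hence $\xi\le e^{-\epsilon/4}\le X^{-10}$. This implies $\delta\le\eta$ and $L\xi\le1/X\le1/(16a)$.

For $j=0,\dots,J$, define $d_j$ by $2^{d_j}=RV^{Mj}$. For each $j$ and each position $l$, draw an independent uniformly random affine map
$$\phi_{j,l}:\mathbb F_2^{d_j}\to\mathbb F_2^{\log_2V}.$$
We call the family $(\phi_{j,l})_l$ *code $j$*. Given the maps, generate a sequence as follows.

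1. Choose $j$ with probability proportional to $\delta^j$, and choose $z\in\mathbb F_2^{d_j}$ uniformly.
2. Independently at each position $l$, draw a token with weight $1$ on $\phi_{j,l}(z)$ and weight $\delta^3$ on each other value.

Let $\pi$ be the conditionals of this distribution. It is consistent. Every predicted probability is at least $\delta^3/V=e^{-\epsilon}$, so $\epsilon_{\rm block}\le\epsilon$ for every choice of maps. It suffices to bound the average of $D_{\rm value}$ over the maps from below.

#### A.2.2 Tracking the Posterior

Let $\rho_j(y,z)$ count the revealed positions $l$ of $y$ with $y^l\ne\phi_{j,l}(z)$. The posterior weight of $(j,z)$ at $y$ is proportional to
$$2^{-d_j}\delta^{\,j+3\rho_j(y,z)}.\tag{8}$$
Put $A_j(y)=\{z:\rho_j(y,z)=0\}$, and call code $j$ *alive* if this set is nonempty. In that case $A_j(y_s)$ is an affine space, and
$$|A_j(y_s)|\ge2^{d_j}V^{-ks}=RV^{k(jB-s)}.\tag{9}$$

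We first analyze an *ideal sampler*, on states $y_s$ with $s<JB$. Its *leader* at $y_s$ is the least alive $j$ with $jB\ge s$. It predicts at position $l$ the law $\pi_l^*(\cdot\mid y_s)$ of $\phi_{j,l}(z)$, where $j$ is the leader and $z$ is uniform in $A_j(y_s)$. If there is no leader, it predicts the uniform law. As usual, it chooses $k$ positions uniformly and fills them independently.

Probabilities below include the randomness of the maps. Let $\mathcal F_s$ record the ideal trajectory through $y_s$ and all maps at its revealed positions. Given $\mathcal F_s$, the maps at masked positions are still independent and uniform. The sequence of chosen positions is independent of all maps. Define
$$Z_{j,s}=V^{ks}\,2^{-d_j}\sum_z\eta^{\rho_j(y_s,z)}.$$
Let $\mathcal G_s\in\mathcal F_s$ be the event that, for every $t\le s$, we have $\max_jZ_{j,t}\le\Lambda$ and code $\lfloor t/B\rfloor+1$ is alive at $y_t$.

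**Lemma A.5 (Typical Trajectories).** *For $s<JB$, $\Pr[\mathcal G_s]\ge3/4$.*

*Proof.* Fix $(j,z)$, and condition on $\mathcal F_t$ and the next set of positions. The events that the new tokens equal $\phi_{j,l}(z)$ are independent across the $k$ positions.

If $j$ is not the leader, each of these events has probability $1/V$. If $j$ is the leader, each has probability at most $1/V+1/|A_j(y_t)|$, because a random affine map takes independent uniform values at two distinct points. By (9), the probability is at most $(1+\alpha_{j,t})/V$ in both cases, where
$$\alpha_{j,t}=a^{-1}V^{-k(jB-t)}\,\mathbf 1\{t\le jB\}.$$
Therefore
$$\mathbb E[Z_{j,t+1}\mid\mathcal F_t]\le(1+\alpha_{j,t}+V\eta)^kZ_{j,t}.$$
These factors are deterministic and at least one. Their product over $t<JB$ is at most $\exp(2k/a+MJV\eta)\le e^2$. Dividing $Z_{j,t}$ by the partial products gives a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, $\Pr[\max_tZ_{j,t}>\Lambda]\le e^2/\Lambda$. The sum of these probabilities over $j$ is at most $e^2/60<1/8$.

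Next let $1\le j\le J$. Stack the linear parts of code $j$ at the positions revealed in $y_{jB-1}$. If this matrix has full row rank, code $j$ is alive through $y_{jB-1}$, whatever tokens were drawn. By (6), full row rank fails with probability at most $V^{-k}/R$. The sum over $j$ is at most $1/8$. ∎

**Lemma A.6 (Dominance of the Leader).** *On $\mathcal G_s$, the leader $j^*$ at $y_s$ exists and satisfies $\lceil s/B\rceil\le j^*\le\lfloor s/B\rfloor+1$. At every masked position $l$,*
$$\|\pi_l(\cdot\mid y_s)-\pi_l^*(\cdot\mid y_s)\|_{\rm TV}\le\xi.$$

*Proof.* The first claim follows from the definitions of the leader and of $\mathcal G_s$. Fix $(j,z)$ and write $\rho=\rho_j(y_s,z)$. By (7) and $Z_{j,s}\le\Lambda$,
$$V^{-M\rho}\le\eta^\rho\le\Lambda RV^{Mj-ks}<V^{k+Mj-ks}.$$
Thus $B(j+\rho)>s-1$, and by integrality $j+\rho\ge\lceil s/B\rceil\ge j^*-1$. In particular, every alive code has $jB\ge s$, so $j^*$ is the least alive code.

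We claim that, unless $j=j^*$ and $\rho=0$,
$$j+3\rho-j^*\ge\max\{1,\rho\}.$$
This is clear for $j\ge j^*$. For $j<j^*$ we have $\rho\ge1$, and the left side is at least $2\rho-1\ge\rho$.

Since $\delta\le\eta\le1$, we have $\delta^{\max\{1,\rho\}}\le(\delta/\eta)\eta^\rho$. The total weight (8) outside $\{j^*\}\times A_{j^*}(y_s)$ is therefore at most
$$\delta^{j^*}V^{-ks}\,\frac\delta\eta\sum_jZ_{j,s}\le\delta^{j^*}V^{-ks}(J+1)\Lambda\frac\delta\eta.$$
By (9), the weight inside this set is at least $\delta^{j^*}V^{-ks}$, and it is spread uniformly. So the posterior is within $(J+1)\Lambda\delta/\eta$ of the uniform law on this set in total variation. The token noise adds at most $V\delta^3$. ∎

#### A.2.3 Accumulated Error

Fix $0\le n<J$ and $1\le b<B$, and put $s=nB+b$. Stack the linear parts of code $n$ at the positions revealed in $y_{nB}$. By (6), this matrix has full row rank with probability at least $1-1/R\ge7/8$. For $n=0$ the condition is vacuous.

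The intersection of this event with $\mathcal G_s$ belongs to $\mathcal F_s$ and has probability at least $1/2$. On it, the leader at $y_{nB}$ is $n$, with $|A_n(y_{nB})|=R$. The leader at $y_s$ is $n+1$, with $|A_{n+1}(y_s)|\ge R$.

Choose a uniform masked position $l$ of $y_s$. Given $\mathcal F_s$ and $l$, the maps $\phi_{n,l}$ and $\phi_{n+1,l}$ are independent and uniform. Applying (6) to their restrictions gives two independent events:

- With probability at least $V/(2R)=1/(2a)$, the image $\phi_{n,l}(A_n(y_{nB}))$ is a proper affine subspace of the vocabulary.
- With probability at least $1-V/R\ge1/2$, the image $\phi_{n+1,l}(A_{n+1}(y_s))$ is the whole vocabulary, so $\pi_l^*(\cdot\mid y_s)$ is uniform.

All these events hold together with probability at least $1/(8a)$. In that case, let $U$ be the complement of the first image, so that $|U|\ge V/2$. Lemma A.6 gives $\pi_l(U\mid y_{nB})\le\xi$ and $\pi_l(U\mid y_s)\ge1/2-\xi\ge1/4$. By data processing and (7),
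$$D_{\rm KL}\big(\pi_l(\cdot\mid y_s)\,\|\,\pi_l(\cdot\mid y_{nB})\big)\ge\frac14\log\frac1\xi-\log2\ge\frac\epsilon{16}-\log2\ge\frac\epsilon{20}.\tag{10}$$

It remains to return to the actual sampler. Couple it to the ideal sampler using the same maps and positions, and couple each pair of tokens maximally while the two states agree. By Lemma A.6, the probability that they first separate at a step $t$ for which $\mathcal G_t$ holds is at most $L\xi\le1/(16a)$. Since $\mathcal G_s\subseteq\mathcal G_t$ for $t\le s$, inequality (10) holds for the actual sampler with probability at least $1/(16a)$.

The divergence is nonnegative on all other outcomes. Summing over $n$ and $b$ in (3) gives
$$\mathbb E_{\rm maps}D_{\rm value}\ge Jw\cdot\frac1{16a}\cdot\frac\epsilon{20}\ge\frac{Jw\epsilon}{1280k}.$$
Some choice of maps attains at least this average. Finally, $J\ge\min\{N,V^{k-1}/(1000k)\}$. ∎

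### A.3 Proof of Proposition 4.4

**Part 1.** Under any rule, the log-ratios in the first step of a segment vanish. Each of the other $Nw=L-Nk$ log-ratios is at most $\epsilon$.

For equality, use two tokens $0$ and $1$. Let the network predict $1$ with probability $e^{-\epsilon}$ when the number of masks is a multiple of $M$, and with probability one otherwise. Then $\epsilon_{\rm block}=\epsilon$, and all $Nw$ log-ratios equal $\epsilon$.

**Part 2.** In a segment that starts with $rM$ masks, the first timing term is zero. Each of the other $B-1$ terms is at most $H(S_s\mid y_{nB})\le\log\binom{rM}k$. Together with Part 1, this gives the upper bound.

For equality, take the vocabulary $\{0,1\}\times\mathbb Z_{L!}$. Predict the first coordinate as in Part 1, and the second independently and uniformly. At segment starts, choose $S_s$ uniformly. At any other state, with $m$ masks, list the $k$-subsets of the masked positions in a fixed order. Select the one indexed by the sum of the revealed second coordinates modulo $\binom mk$, a divisor of $L!$.

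This sum is uniform and independent of $(y_0,\dots,y_{s-1},S_{s-1})$. Given the segment start, the selected sets therefore have the same joint law as under uniform unmasking. Hence $H(S_s\mid y_{nB})=\log\binom{rM}k$. After the first step of a segment, $S_s$ is a function of $y_s$, so its timing term equals this entropy. The value term is $(L-Nk)\epsilon$, as in Part 1.

**Part 3.** Take the conditionals of a stationary binary Markov chain $X_1,\dots,X_L$ with flip probability $1/4$. Under left-to-right unmasking every predicted probability is at least $1/4$, so $\epsilon_{\rm block}\le\log4$.

Consider a token $X_i$ that is not first in its segment. Its outdated context is contained in $X_1,\dots,X_{i-2}$. By the Markov property, it contributes at least
$$H(X_3\mid X_1)-H(X_3\mid X_2)=h_2(3/8)-h_2(1/4)>1/20,$$
where $h_2$ is the binary entropy. There are $L-N$ such tokens. ∎
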